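# Long-Time Behavior of Sampling via Stochastic Bounded Extremum Seeking: The Critical Growth Exponent 4/3

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic bounded extremum seeking (ES) replaces the gradient in Langevin dynamics by a fast cosine of the energy. It approximates Langevin dynamics on finite horizons as the dither frequency $\omega$ grows. We ask whether the sampler has an equilibrium of its own at the frequency at which it is run. For energies growing like $|x|^a$ with $a>1$, the answer changes at $a=4/3$, in every dimension. Below $4/3$ an equilibrium exists at every frequency, with tails of stretched-exponential order $4-3a$. At $4/3$ there is an explicit threshold in the frequency. Above $4/3$, and so for every Gaussian target, there is no equilibrium at any frequency, and in dimension at least three the paths tend to infinity. In this last regime we determine the lifetime of the sampler. It is accurate to order $\omega^{-1/2}$ until time $\exp(c\,\omega^{a/(2a-2)})$, and it has left the target by time $\exp(C\omega^{a/(2a-2)})$. For $a\le4/3$ the same accuracy holds for all time if the energy is radial or the dither gain is below a target-independent constant.

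## 1 Introduction

A sampler is meant to be run for a long time with its parameters fixed. Scheinker (2026) proposed to sample from $\pi\propto e^{-k\alpha J}$ on $\mathbb R^d$, using only values of $J$, by running

$$dx_i=\sqrt{2\alpha\omega_i}\,\cos\big(\omega_it+kJ(x)\big)\,dt+\sqrt2\,dw_i,\qquad \omega_i=\omega r_i,\quad i=1,\dots,d. \tag{1}$$

He proved that, on each bounded time interval, the solution $x_\omega$ converges as $\omega\to\infty$ to the Langevin diffusion

$$d\bar x=-k\alpha\nabla J(\bar x)\,dt+\sqrt2\,dw. \tag{2}$$

This identifies $\pi$ when $\omega\to\infty$ first and $t\to\infty$ second. It does not say whether (1) settles down at any finite $\omega$. One might expect strongly confining energies to be the safe case, and Appendix A.6 of that paper proposes a route to uniform-in-time accuracy for strongly convex $J$.

We show that strong confinement is what causes the sampler to fail. Where $J$ is steep, the Brownian motion randomizes the phase $kJ(x)$ before one dither cycle is complete. The restoring drift then decays like the inverse cube of the slope. Our contributions are as follows.

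**A criterion for equilibrium.** Theorem 1 decides whether an equilibrium exists by comparing $x\cdot\nabla J/|\nabla J|^4$ at infinity with an explicit constant.

**The lifetime of the approximation.** Theorem 2 extends the $\omega^{-1/2}$ accuracy to exponentially long horizons. The power of $\omega$ in the exponent is optimal for $a>4/3$. For $a\le4/3$ the horizon is infinite under either of two additional conditions.

**The finite-step algorithm.** Proposition 1 shows that the Euler scheme with a fixed step has no equilibrium for any $a>1$.

**Scope of claims.** We treat a static energy, constant noise and the cosine dithers in (1). We do not track how constants depend on dimension. The finite-horizon theorem of Scheinker (2026) is unaffected. Two cases remain open: the borderline of the criterion, and infinite-horizon accuracy for nonradial energies at large $\alpha$.

## 2 Background

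### 2.1 Langevin MCMC and recurrence

Approximations of (2) can fail for light-tailed targets. Roberts and Tweedie (1996) showed that the unadjusted Langevin algorithm is transient for superquadratic energies, because its steps overshoot. The drift in (1) is bounded, so the failure found here has a different cause. It belongs to the theory of vanishing drifts begun by Lamperti (1960), in which a drift of order $1/|x|$ is critical.

General uniform-in-time averaging theorems are available, recently in Xie and Zhang (2026). That work assumes moment bounds that are uniform in time. For (1), the existence of such bounds is the question.

### 2.2 Bounded extremum seeking

Global stability results for deterministic Lie-bracket ES appear in Abdelgalil and Poveda (2024) and Weber et al. (2024). Abdelgalil et al. (2026) study Brownian dithers on compact manifolds, where escape cannot occur.

The closest long-time result is that of Guay et al. (2026) on cosine feedback with process noise. Under regional Lyapunov and contraction conditions, they bound residence times from below and compare the process with its average until it exits the region. Our results describe the process on the whole space.

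We use perturbed Lyapunov functions (Kushner, 1984). The leading drift in our expansion is the *stochastic Stokes' drift* of a Brownian particle in a travelling wave (Jansons and Lythe, 1998; Van den Broeck, 1999). The additional work is to control that expansion uniformly over unbounded slopes, for curved energies and several frequencies, with an error smaller than the critical scale $1/|x|$.

## 3 Equilibrium and Lifetime of the ES Sampler

### 3.1 Setup and main result

Fix $k,\alpha>0$ and pairwise distinct $r_1,\dots,r_d>0$. No other arithmetic condition is imposed on the ratios.

**Assumption 1 (Growth).** $J\in C^2(\mathbb R^d)$, and there are $a>1$ and $c,C>0$ such that, for all large $|x|$,
$$x\cdot\nabla J(x)\ge c|x|^a,\qquad \|\nabla^2J(x)\|\le C|x|^{a-2}.$$

It follows that $J\asymp|x|^a$ and $|\nabla J|\asymp|x|^{a-1}$ at infinity.

Let $P_{s,t}$ be the transition kernels of (1). Since the equation depends on time, we define an *equilibrium* to be a tight family $(\mu_t)_{t\in\mathbb R}$ of probability measures with $\mu_sP_{s,t}=\mu_t$ for $s\le t$. Put

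$$\kappa(x)=\frac{\alpha}{k^3}\,\frac{x\cdot\nabla J(x)}{|\nabla J(x)|^4},\qquad \kappa_*=\sum_{i=1}^d\frac1{\omega_i^2}.$$

At infinity, $\kappa(x)\asymp|x|^{4-3a}$.

**Theorem 1 (Equilibrium criterion).** *Let Assumption 1 hold and fix any $\omega>0$.*

*(i) If $\liminf_{|x|\to\infty}\kappa(x)>\kappa_*$, there is a unique equilibrium, and $\|\mu P_{0,t}-\mu_t\|_{\rm TV}\to0$ for every initial law $\mu$. This always applies when $a<4/3$. In that case*
$$\sup_t\int e^{\lambda|x|^{4-3a}}\,d\mu_t$$
*is finite for small $\lambda>0$ and infinite for large $\lambda$.*

*(ii) If $\limsup_{|x|\to\infty}\kappa(x)<\kappa_*$, there is no equilibrium. More precisely, there are $C,\gamma>0$ such that, for every initial law and all $R,t>0$,*
$$\mathbb P\big(|x_\omega(t)|\le R\big)\le C\Big(\frac{1+R^2}{t}\Big)^{\gamma}. \tag{3}$$
*This always applies when $a>4/3$. If $a>4/3$ and $d\ge3$, then $|x_\omega(t)|\to\infty$ almost surely.*

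The proof is in Appendix A. The idea is that, where $k\nabla J=p$, coordinate $i$ has an effective drift whose leading term is

$$-\frac{\alpha p_i}{1+|p|^4/\omega_i^2}.$$

For $|p|\ll\sqrt\omega$ this is the Langevin drift. For $|p|\gg\sqrt\omega$ it is $-\alpha\omega_i^2p_i/|p|^4$. In the second regime the function $\frac12\sum_i x_i^2/\omega_i^2$ grows at mean rate $\kappa_*-\kappa(x)$.

### 3.2 How long is the sampler accurate?

Start (1) and (2) at the same point $x_0$. Define
$$e_\omega(t)=\sup_{\|f\|_\infty\le1,\ \mathrm{Lip}(f)\le1}\big|\mathbb Ef(x_\omega(t))-\mathbb Ef(\bar x(t))\big|,\qquad \Lambda_\omega=\omega^{a/(2a-2)}.$$

**Theorem 2 (Lifetime).** *Under Assumption 1, the following statements hold for all large $\omega$, with positive constants independent of $\omega$, $t$ and $R$.*

*(i) For $0\le t\le e^{c\Lambda_\omega}$ we have $e_\omega(t)\le C\omega^{-1/2}$.*

*(ii) If $a>4/3$, then for all $R,t>0$,*
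$$\mathbb P\big(|x_\omega(t)|\le R\big)\le C\Big(\frac{R^2+e^{C\Lambda_\omega}}{t}\Big)^\gamma .$$
*In particular, the total variation distance from $\pi$ tends to its maximum as $\omega\to\infty$, uniformly over $t\ge e^{2C\Lambda_\omega}$.*

*(iii) There is $\alpha_0>0$, depending only on $r_1,\dots,r_d$, with the following property. Suppose $a\le4/3$, and suppose that either $\alpha\le\alpha_0$ or $\nabla J(x)$ is parallel to $x$ for large $|x|$. Then*
$$\sup_{t\ge0}e_\omega(t)\le C\omega^{-1/2}.$$

The proof is in Appendix B. The second alternative in (iii) covers radial energies and dimension one. The first can be arranged for any target, since $\pi$ depends on the gains only through $k\alpha$.

**Table 1:** Long-time behavior of (1) as the energy steepens.

| Growth | Equilibrium at fixed $\omega$ | Horizon of accuracy for large $\omega$ |
|---|---|---|
| $1<a<4/3$ | always exists | infinite, under Theorem 2(iii) |
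| $a=4/3$ | exists for large $\omega$, not for small $\omega$ | infinite, under Theorem 2(iii) |
| $a>4/3$ | never exists | $\exp\Theta(\omega^{a/(2a-2)})$ |

### 3.3 Instantiations

**(I) Strongly log-concave targets.** If $J\in C^2$ and $mI\preceq\nabla^2J\preceq LI$ with $m>0$, then Assumption 1 holds with $a=2$. The lifetime is $e^{\Theta(\omega)}$. Taking $R$ to be a small multiple of $\sqrt t$ in (3) gives, at every frequency,
$$\mathcal W_2\big(\mathrm{Law}(x_\omega(t)),\pi\big)\ge c\sqrt t\qquad\text{for large }t.$$

Scheinker (2026, Appendix A.6) bounds this distance uniformly in time under a hypothesis called (W), which he expects to hold for this class. The display shows that the conclusion fails for every target in the class. Hence (W) fails there, and no weaker hypothesis can recover the conclusion.

**(II) The critical energy.** Take $k=\alpha=1$ and $J(x)=|x|^{4/3}$ outside a ball. Then $\kappa=27/64$ at infinity. An equilibrium exists if $\sum_i\omega_i^{-2}<27/64$, and none exists if the sum is larger than $27/64$. In one dimension the critical frequency is $8/\sqrt{27}$.

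**(III) Subcritical energies.** As $a$ increases from $1$ to $4/3$, the tail exponent $4-3a$ of the equilibrium decreases from $1$ to $0$. Lighter tails in the target therefore give heavier tails in the sampler.

### 3.4 The finite-step algorithm

Algorithm 1 of Scheinker (2026), applied to (1), is the Euler scheme
$$x_i^{(m+1)}=x_i^{(m)}+\sqrt{2\alpha\omega_i}\cos\big(\omega_im\Delta t+kJ(x^{(m)})\big)\Delta t+\sqrt{2\Delta t}\,\xi_i^{(m)},$$
with independent standard Gaussian vectors $\xi^{(m)}$. Its mean restoring drift decays faster than the inverse cube of the slope, and the window $1<a\le4/3$ closes.

**Proposition 1.** *Let Assumption 1 hold with any $a>1$. For every $\omega,\Delta t,R>0$ and every starting point, there is $C$ such that*
$$\frac1n\sum_{m<n}\mathbb P\big(|x^{(m)}|\le R\big)\le Cn^{-1/4}\qquad(n\ge1).$$

The proof is in Appendix C.

## A Proof of Theorem 1 and related results

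### A.1 Notation and standing assumptions

Replacing $J$ by $kJ$, we take $k=1$. We also assume $\omega\ge1$. This loses nothing in Theorem 1, where we may rename $\omega_i$ as $r_i$ and set $\omega=1$. Constants are uniform in time and in $\omega\ge1$. Write

$$\langle x\rangle=(1+|x|^2)^{1/2},\qquad D=\operatorname{diag}(r_i),\qquad \beta_i(\tau,\theta)=\sqrt{2\alpha r_i}\cos(r_i\tau+\theta).$$

The space-time generator of (1) and its chain rule are
$$\mathcal L=\partial_t+\Delta+\sqrt\omega\,\beta(\omega t,J(x))\cdot\nabla,\qquad \mathcal LF(z)=F'(z)\mathcal Lz+F''(z)|\nabla z|^2 .$$

At fixed $\omega$ the drift is bounded. Solutions started from a point therefore have Gaussian tails on bounded time intervals, which justifies taking expectations in Itô's formula below. The Gaussian lower bound of Aronson (1968) gives, for each ball $B$ and fixed $\omega$, a constant $\epsilon_B>0$ with

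$$P_{s,s+1}(x,\cdot)\ge\epsilon_B\,\mathrm{Unif}_B\qquad(s\in\mathbb R,\ x\in B). \tag{4}$$

### A.2 Warm-up: one dimension without noise

The escape is caused by the noise. Consider $\dot x=A\cos\theta$ with $\theta=\omega t+J(x)$, so that $\dot\theta=\omega+AJ'(x)\cos\theta$. During an excursion in the region $A|J'|>\omega$, the phase cannot cross upward a level at which $J'\cos\theta=-|J'|$. For times $s<t$ in that excursion,
$$J(x(t))\le J(x(s))+2\pi-\omega(t-s).$$
All trajectories are therefore bounded.

With noise, the phase has diffusivity $|J'|^2$, while the force that locks it has size only $A|J'|$. At large slopes the diffusion dominates. The next lemma expands around this regime and the small-slope regime at once.

### A.3 A corrector valid at all slopes

For $q\in\mathbb R^d$ let
$$\mathcal A_q=\partial_\tau+|q|^2\partial_\theta^2+(q\cdot\beta)\,\partial_\theta .$$
This is the generator of $J(x_\omega)$ in the fast time $\tau=\omega t$ when $\nabla J\equiv\sqrt\omega\,q$.

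Call a smooth $\mathbb R^d$-valued function $\chi(\tau,\theta,q)$ *admissible* if, for all $j,l\ge0$ and $n\ge1$,

$$|\partial_\tau^j\nabla_q^l\chi|\le C_{jl}(1+|q|)^{-1-l},\qquad |\partial_\tau^j\partial_\theta^n\nabla_q^l\chi|\le C_{jnl}(1+|q|)^{-2-l}. \tag{5}$$

Its *corrected drift* is $u=\beta+\mathcal A_q\chi$. By (5), $|u|\le C$ and $|\nabla_qu|\le C/(1+|q|)$.

**Lemma 1.** *There is an admissible $\chi$ whose corrected drift satisfies*
$$|u(\tau,\theta,q)-v(q)|\le C_r(\alpha^{3/2}+\alpha^{5/2})\frac{|q|^2}{(1+|q|)^6},\qquad v_i(q)=-\frac{\alpha r_i^2q_i}{r_i^2+|q|^4}, \tag{6}$$
*where $C_r$ depends only on the ratios.*

*Proof.* We work with finite sums of modes $e^{\mathrm i(\nu\tau+n\theta)}$, and write $[f]$ for the constant term of $f$. Let $\mathcal H^{-1}$ remove the constant term and divide each other mode by $\mathrm i\nu-|q|^2n^2$. For $q\ne0$ define
$$f_1=\beta,\qquad \chi_j=-\mathcal H^{-1}f_j,\qquad f_{j+1}=(q\cdot\beta)\partial_\theta\chi_j .$$
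Then $\mathcal A_q\chi_j=[f_j]-f_j+f_{j+1}$. Each $f_j$ is proportional to $\alpha^{j/2}$ and contains only modes with $n\equiv j\pmod2$. In particular $[f_1]=[f_3]=0$. The $i$th component of $\chi_1$ is
$$\operatorname{Re}\frac{\sqrt{2\alpha r_i}\,e^{\mathrm i(r_i\tau+\theta)}}{|q|^2-\mathrm ir_i}.$$
Since the ratios are distinct,
$$[f_2]_i=\alpha r_iq_i\operatorname{Re}\frac{\mathrm i}{|q|^2-\mathrm ir_i}=v_i(q).$$

*Small slopes.* The nonconstant modes of $f_1$ and $f_2$ have $\nu\neq0$. Hence $\chi_1$ and $\chi_2$ are smooth at $q=0$, and $f_3=O(|q|^2)$ for $|q|\le2$.

*Large slopes.* On $|q|\ge1$, say that a coefficient has order $m$ if its $l$th derivatives are $O(|q|^{m-l})$. The operator $\mathcal H^{-1}$ lowers the order by two on modes with $n\ne0$ and preserves it on the others. By induction, $f_j$ has order $1-j$ and $\partial_\theta\chi_j$ has order $-1-j$. Every $\chi_j$ has order at most $-1$.

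The term $[f_4]$ could be as large as $v$, but its leading part cancels. Let $\partial_\theta^{-1}$ divide modes with $n\ne0$ by $\mathrm in$ and remove the others. On each mode, $\partial_\theta\mathcal H^{-1}=|q|^{-2}\partial_\theta^{-1}+O(|q|^{-4})$. Thus
$$f_4=\big(-|q|^{-2}(q\cdot\beta)\partial_\theta^{-1}\big)^3\beta+O(|q|^{-5}).$$
Under $(\tau,\theta)\mapsto(-\tau,-\theta)$, the function $\beta$ is even and $\partial_\theta^{-1}$ reverses parity. The leading term is therefore odd, and $[f_4]=O(|q|^{-5})$.

*Gluing.* Fix a smooth $\zeta:[0,\infty)\to[0,1]$ equal to $0$ on $[0,1]$ and to $1$ on $[2,\infty)$. Then $\chi=\chi_1+\chi_2+\zeta(|q|)(\chi_3+\chi_4)$ is admissible, and
$$u=v+(1-\zeta)f_3+\zeta\,([f_4]+f_5).$$
The preceding bounds give (6). ∎

### A.4 A global change of variables

From now on put
$$q(x)=\nabla J(x)/\sqrt\omega,\qquad \sigma(x)=\langle x\rangle^{a-1}/\sqrt\omega .$$
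For $0<\delta\le1$, let $\tilde q$ be the mollification of $q$ at radius $\delta/\sqrt\omega$. Given an admissible $\chi$, define
$$\Phi(t,x)=x+\omega^{-1/2}\chi\big(\omega t,J(x),\tilde q(x)\big).$$
Because of the mollification, $\Phi\in C^{1,2}$ without third derivatives of $J$.

**Lemma 2.** *With constants independent of $\delta$,*
$$|\Phi-x|\le\frac{C}{\sqrt\omega\,(1+\sigma)},\qquad \|\nabla\Phi-I\|\le\frac{C\sigma}{(1+\sigma)^2},$$
*and $\mathcal L\Phi=\sqrt\omega\,u(\omega t,J,q)+E$, where*
$$|E|\le\frac{C\sigma}{\langle x\rangle(1+\sigma)}\Big(\delta+\frac1{\delta(1+\sigma)}\Big). \tag{7}$$

*Proof.* Write $S=1+\sigma$ and $H=\sigma/\langle x\rangle$. Assumption 1 gives $|q|+|\tilde q|\le C\sigma$ and
$$\|\nabla q\|+\|\nabla\tilde q\|\le CH,\qquad |\tilde q-q|\le\frac{C\delta H}{\sqrt\omega},\qquad |\Delta\tilde q|\le\frac{C\sqrt\omega H}{\delta}.$$
Also $|q|\ge c\sigma$ outside a fixed ball. Hence $1+|q'|\asymp S$ for every $q'$ on the segment from $q$ to $\tilde q$.

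The first two bounds follow from (5) and
$$\nabla\Phi-I=\chi_\theta\otimes q+\omega^{-1/2}\chi_q\nabla\tilde q.$$
Differentiating once more gives
$$\begin{aligned}
E={}&\sqrt\omega\,\big[u(\tilde q)-u(q)+(|q|^2-|\tilde q|^2)\chi_{\theta\theta}+\beta\cdot(q-\tilde q)\,\chi_\theta\big]\\
&+\chi_\theta\operatorname{div}q+2\chi_{\theta q}(q\cdot\nabla)\tilde q+\chi_q(\beta\cdot\nabla)\tilde q+\omega^{-1/2}\sum_l\chi_{qq}[\partial_l\tilde q,\partial_l\tilde q]\\
&+\omega^{-1/2}\chi_q\Delta\tilde q .
\end{aligned}$$
The three lines are bounded by $C\delta H/S$, $CH/S^2$ and $CH/(\delta S^2)$, respectively. ∎

In the next lemma, note that $\omega^2\kappa_*=\sum_ir_i^{-2}$ does not depend on $\omega$.

**Lemma 3.** *For each $\varepsilon>0$ there is $M$ such that, for every $\omega\ge1$, some $z\in C^{1,2}$ satisfies $z\asymp|\nabla z|^2\asymp|x|^2$ and*
$$|\mathcal Lz-\omega^2\kappa_*|\le\varepsilon\omega^2\kappa_*+C\sqrt\omega\,|x|\qquad\text{everywhere}, \tag{8}$$
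$$|\mathcal Lz-\omega^2(\kappa_*-\kappa)|\le\varepsilon\omega^2(\kappa_*+\kappa)\qquad\text{where }|q|\ge2M. \tag{9}$$

*Proof.* Multiply the corrector of Lemma 1 by $\zeta(|q|/M)$. The result is admissible uniformly in $M\ge1$. Apply Lemma 2 to it with $\delta=M^{-1/2}$.

Where $\sigma\le cM$ we have $\Phi=x$ and $E=0$. For large $M$ this region contains the unit ball. Lemma 2 then gives, everywhere,
$$\sqrt\omega\,|\Phi-x|+\|\nabla\Phi-I\|\le C/M,\qquad |E|\le CM^{-1/2}/\langle x\rangle .$$

Set $z=\frac12\sum_ir_i^{-2}\Phi_i^2$. The comparisons hold for large $M$, and
$$\mathcal Lz=\sum_ir_i^{-2}\big(|\nabla\Phi_i|^2+\Phi_i\mathcal L\Phi_i\big)=\omega^2\kappa_*+\sqrt\omega\sum_ir_i^{-2}x_iu_i+O(M^{-1/2}).$$
Since $u$ is bounded, this proves (8).

Where $|q|\ge2M$, (6) gives $u_i=-\alpha r_i^2q_i/|q|^4+O(|q|^{-4})$. In that region
$$\alpha\sqrt\omega\,\frac{x\cdot q}{|q|^4}=\omega^2\kappa(x)\asymp\frac{\sqrt\omega\,|x|}{|q|^3}.$$
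The middle term of $\mathcal Lz$ is therefore $-\omega^2\kappa(x)(1+O(1/M))$, which proves (9). ∎

### A.5 Two comparison lemmas

The ratios may be incommensurate, so we cannot reduce to a time-homogeneous chain by sampling once per period. We use time-dependent barriers instead. The first lemma is a moment bound of the type in Pemantle and Rosenthal (1999). The second uses a Gaussian barrier of the kind familiar from parabolic equations.

**Lemma 4 (Confinement).** *Let $z\ge1$ satisfy $|\nabla z|^2\le Kz$ and $\mathcal Lz\le-c_0+K'\mathbf 1_{\{z\le K'\}}$. If $0<\eta\le c_0/(4K)$, then for $s\le t$,*
$$\mathbb E_{s,x}\,z(t,x_\omega(t))^\eta\le C+C\,\frac{z(s,x)^{1+2\eta}}{(z(s,x)+t-s)^{1+\eta}},$$
*where $C$ depends only on $\eta,c_0,K,K'$.*

*Proof.* At the running time $s'\in[s,t]$, put
$$T=1+t-s',\qquad F=\frac{z^{1+2\eta}}{(z+\vartheta T)^{1+\eta}},\qquad \vartheta=\frac{c_0\eta}{2(1+\eta)} .$$
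The ratio $zF_z/F$ decreases in $z$ and lies in $[\eta,1+2\eta]$. It follows that $zF_{zz}\le2\eta F_z$ and $-F_T\le c_0F_z/2$. Hence
$$\mathcal LF\le F_z\,(\mathcal Lz+c_0)\le CT^{-1-\eta}.$$
The right side is integrable over $T\ge1$, and $F\ge cz^\eta$ at $T=1$. Itô's formula completes the proof. ∎

**Lemma 5 (Escape).** *Let $z$ be as in Lemma 3 and put $\varrho=\sqrt{2z}$. Suppose that $\mathcal Lz\ge c_0-\varrho B(\varrho)$, where $c_0>0$ and $B\ge0$ is continuous and vanishes on $[R_*,\infty)$, with $R_*\ge1$. Then, for every initial law,*
$$\mathbb P\big(|x_\omega(t)|\le R\big)\le C\Big(\frac{R^2+R_*^2\exp(C\int B)}{t}\Big)^\gamma .$$
*The constants $C,\gamma>0$ depend only on $c_0$ and the comparison constants in Lemma 3.*

*Proof.* Choose $K$ with $K^{-1}\le|\nabla\varrho|^2\le K$ away from the origin, and let $\epsilon=c_0/(2K)$. On $[0,R_*]$ define
$$m(\varrho)=\exp\Big(K\int_0^\varrho B\Big),\qquad m_*=m(R_*).$$
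Continue $m$ as a nonincreasing $C^1$ function with $m'/m\ge-\epsilon/\varrho$, equal to $1$ beyond $R_1=4R_*m_*^{1/\epsilon}$. Put
$$A=m_*^2R_1^2,\qquad g=A+\int_0^\varrho s\,m(s)\,ds .$$
Then $g\in C^{1,2}$ and $A+z\le g\le2A+z$. Moreover,
$$\mathcal Lg=m\,\mathcal Lz+m'\varrho\,|\nabla\varrho|^2\ge c_0/2,\qquad |\nabla g|^2\le Km^2\varrho^2\le2Kg .$$

Let $t_0=A+R^2$ and $\gamma=c_0/(4K)$. At the running time $s\in[0,t]$, set $T=t_0+t-s$ and $F=T^{-\gamma}e^{-g/(2KT)}$. Then
$$\frac{\mathcal LF}{F}=\frac\gamma T-\frac{\mathcal Lg}{2KT}-\frac{g}{2KT^2}+\frac{|\nabla g|^2}{4K^2T^2}\le0 .$$
At $s=0$ we have $F\le t^{-\gamma}$. At $s=t$ we have $F\ge ct_0^{-\gamma}$ on $\{|x|\le R\}$. The supermartingale inequality gives the claim. ∎

### A.6 Proof of Theorem 1

Take $\omega=1$, and take $z$ from Lemma 3 with $\varepsilon$ small.

**Step 1: existence and attraction.** Under the hypothesis of (i), (9) gives $\mathcal Lz\le-c_0$ outside a ball. By (8), Lemma 4 applies to $1+z$. Consequently there is a ball $B$ such that every tight set $\mathcal K$ of laws has two properties:

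- The set $\{\mu P_{s,t}:\mu\in\mathcal K,\ s\le t\}$ is tight.
- For some $T=T(\mathcal K)$, we have $\mu P_{s,s+T}(B)\ge1/2$ for all $s$ and all $\mu\in\mathcal K$.

By (4), with $\epsilon=\epsilon_B/2$,
$$\mu P_{s,s+T+1}=\epsilon\,\mathrm{Unif}_B+(1-\epsilon)\mu'.$$
As $s$ and $\mu$ vary, the laws $\mu'$ again form a tight set. The constant $\epsilon$ does not depend on that set, so iteration gives
$$\sup_s\sup_{\mu,\tilde\mu\in\mathcal K}\|\mu P_{s,s+t}-\tilde\mu P_{s,s+t}\|_{\rm TV}\to0\qquad(t\to\infty). \tag{10}$$

Thus $\delta_0P_{s,t}$ is Cauchy in total variation as $s\to-\infty$. Its limits $\mu_t$ form an equilibrium. Uniqueness and attraction follow from (10).

**Step 2: tails.** Let $b=4-3a\in(0,1)$ and $\varphi(z)=\lambda(1+z)^{b/2}$. Outside a ball,
$$-\mathcal Lz\asymp z^{b/2},\qquad \varphi'(z)|\nabla z|^2\asymp\lambda z^{b/2}.$$

For small $\lambda$, use $F=\exp\big(2\varphi(z)-\varphi(z+t-s)\big)$, where $s$ is the running time. Its partial derivatives satisfy $0\le F_s\le F_z$ and $F_{zz}\le2\varphi'(z)F_z$. Therefore
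$$\mathcal LF\le F_z\big(1+\mathcal Lz+2\varphi'(z)|\nabla z|^2\big)\le Ce^{-\varphi(t-s)},$$
because the bracket is negative outside a ball. The right side is integrable over $s\le t$. Starting from the origin at a time tending to $-\infty$, we obtain $\sup_t\int e^{\varphi(z)}d\mu_t<\infty$.

For large $\lambda$, the function $G=e^{\varphi(z)}$ satisfies
$$\mathcal LG=G\varphi'\big(\mathcal Lz+\varphi'|\nabla z|^2+O(1)\big)\ge1$$
wherever $G$ exceeds a suitable constant $G_0$. Hence $g=(G-G_0)_+^3$ satisfies $\mathcal Lg\ge3(G-G_0)_+^2$. By tightness and (4), the integral of this lower bound against $\mu_s$ is at least some $c>0$, uniformly in $s$. Thus $\int g\,d\mu_t\ge ct$ for $t\ge0$. Since $z\asymp|x|^2$, both tail statements follow.

**Step 3: escape.** Under the hypothesis of (ii), (9) gives $\mathcal Lz\ge c_0>0$ outside a ball. After decreasing $c_0$, (8) gives $\mathcal Lz\ge c_0-C\varrho$ inside it. Lemma 5 proves (3), and (3) excludes an equilibrium.

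**Step 4: transience.** Let $a>4/3$ and $d\ge3$. Build $\Phi$ from the corrector of Lemma 1. As $|x|\to\infty$, Lemmas 1 and 2 give
$$\nabla\Phi\to I,\qquad |x|\,|\mathcal L\Phi|\le C\delta+o(1).$$
Also $\Delta|y|^{-1/2}\le-\frac14|y|^{-5/2}$. For small $\delta$ we therefore have $\mathcal L|\Phi|^{-1/2}\le0$ outside a ball.

By optional stopping, for large $R<R'$ the probability of ever returning from radius $R'$ to radius $R$ is at most $C(R/R')^{1/2}$. The paths are almost surely unbounded by (3). Letting $R'\to\infty$ shows that $|x_\omega(t)|\to\infty$ almost surely. ∎

## B Proof of Theorem 2

### B.1 The drift at intermediate slopes

For part (iii) we need an inward drift at every slope. The error in (6), relative to $|v|$, is at most
$$C_r(\alpha^{1/2}+\alpha^{3/2})\,|q|/(1+|q|)^2.$$
Hence there is $\alpha_0>0$, depending only on the ratios, such that for $\alpha\le\alpha_0$,
$$q\cdot u\le-c\,|q|^2/(1+|q|)^4. \tag{11}$$

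For larger $\alpha$, the expansion does not determine the sign when $|q|\asymp1$. The standard free-energy identity for the Fokker–Planck equation supplies a substitute.

**Lemma 6.** *For every $\alpha>0$ there is an admissible corrector, equal to that of Lemma 1 for small and for large $|q|$, such that*
$$Dq\cdot u\le-c\,|q|^2/(1+|q|)^4. \tag{12}$$

*Proof.* By (6), the corrector of Lemma 1 satisfies (12) outside a compact annulus not containing $0$. Let $Q$ be a slightly larger annulus of the same kind. For $q\in Q$, consider the diffusion on the circle
$$d\Theta_s=q\cdot\beta(\tau+s,\Theta_s)\,ds+\sqrt2\,|q|\,dW_s,\qquad\Theta_0=\theta .$$
Define
$$\chi^T=\int_0^T\Big(1-\frac sT\Big)\mathbb E\beta(\tau+s,\Theta_s)\,ds .$$
For fixed $T$ this function is smooth in $(\tau,\theta,q)$, with bounded derivatives. Integration by parts in $s$ gives
$$u^T:=\beta+\mathcal A_q\chi^T=\frac1T\int_0^T\mathbb E\beta(\tau+s,\Theta_s)\,ds .$$

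Put $V(s,\theta)=-\sum_iq_i\sqrt{2\alpha r_i}\sin(r_i(\tau+s)+\theta)$. Then $-V_\theta=q\cdot\beta$ and $-V_s=Dq\cdot\beta$. Let $\rho$ be the density of $\Theta_s$, and define its flux and free energy by
$$j=-V_\theta\rho-|q|^2\rho_\theta,\qquad \mathcal F=\int\rho\,(V+|q|^2\log\rho)\,d\theta.$$
The equation $\rho_s=-j_\theta$ gives
$$Dq\cdot\mathbb E\beta=-\frac{d\mathcal F}{ds}-\int\frac{j^2}{\rho}\,d\theta. \tag{13}$$
For $s\ge1$ the density is bounded, uniformly in $\tau$, the starting point and $q\in Q$. The same is therefore true of $|\mathcal F|$.

We claim that $\iint j^2/\rho\ge c>0$ on every unit time interval in $[1,\infty)$, with the same uniformity. If not, the Cauchy–Schwarz inequality gives a sequence of intervals and parameters along which $\iint|j|\to0$. Translate the intervals to $[0,1]$. Pass to a subsequence along which $q$, the $d$ phases of $V$, and the measures $\rho\,ds\,d\theta$ converge.

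The limit satisfies $\rho_s=0$ and $|q|^2\rho_\theta=-V_\theta\rho$ in distributions. It is therefore a smooth positive density independent of $s$, and $V_\theta$ is independent of $s$ as well. This is impossible, since $q\ne0$ and the $r_i$ are distinct and positive. The claim follows.

Integrating (13) now gives $Dq\cdot u^T\le-c+C/T$. Fix $T$ large, and join $\chi^T$ to the corrector of Lemma 1 by a partition of unity in $q$. The operator $\mathcal A_q$ contains no derivative in $q$, so the corrected drifts combine with the same weights. This proves (12). ∎

### B.2 Moment bounds

**Lemma 7.** *For each $n$ there are $c_n,C_n>0$ such that, for large $\omega$,*
$$\mathbb E\langle x_\omega(t)\rangle^n\le C_n\qquad(0\le t\le e^{c_n\Lambda_\omega}).$$
*Under the hypotheses of Theorem 2(iii), the bound holds for all $t\ge0$.*

*Proof.* Take $\delta=1$ throughout. By Lemma 2, the quantities $\sqrt\omega\,|\Phi-x|$, $\|\nabla\Phi\|$, $|\mathcal L\Phi|/\sqrt\omega$ and $\langle x\rangle|E|$ are bounded.

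*Exponential horizons.* Use the corrector of Lemma 1. Since $|u+\alpha q|\le C|q|^2$,
$$|\mathcal L\Phi+\alpha\nabla J|\le C\sigma\langle x\rangle^{a-1}. \tag{14}$$
For $G=\exp(\epsilon\langle\Phi\rangle^a)$, Assumption 1 then gives
$$\frac{\mathcal LG}{\epsilon G}\le-(c-C\sigma-C\epsilon)\langle x\rangle^{2a-2}+C\langle x\rangle^{a-2}+C .$$
Fix $\epsilon$ and $\sigma_0$ small. Then $\mathcal LG\le C-G$ on $\{\sigma\le\sigma_0\}$. This ball contains $x_0$ for large $\omega$, and $G\ge e^{c\Lambda_\omega}$ on its boundary. If $\mathsf T$ is the exit time, Itô's formula gives
$$\mathbb E[G(t,x_\omega(t));\,t<\mathsf T]\le C,\qquad \mathbb P(\mathsf T\le t)\le C(1+t)e^{-c\Lambda_\omega}.$$

The bounded drift also gives $\mathbb E\langle x_\omega(t)\rangle^{2n}\le C\omega^n(1+t)^{2n}$. By Cauchy–Schwarz,
$$\mathbb E\langle x_\omega(t)\rangle^n\le C+C\omega^{n/2}(1+t)^{n+1/2}e^{-c\Lambda_\omega/2}.$$
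This proves the first assertion.

*The infinite horizon.* If $\alpha\le\alpha_0$, keep the same corrector and choose a $C^2$ function $h\ge1$ equal to $J^{2/a}$ at infinity. If instead $\nabla J$ is parallel to $x$, use the corrector of Lemma 6 and $h=1+x\cdot Dx$.

In both cases $h\asymp\langle x\rangle^2$ and $\nabla^2h$ is bounded. At infinity, $\nabla h$ has length comparable to $|x|$ and points along $q$ or $Dq$, respectively. Put $z=h(\Phi)$, so that $|\nabla z|^2\le Kz$. By (11) or (12), outside a fixed ball,
$$\mathcal Lz=\sqrt\omega\,\nabla h(x)\cdot u+O(1)\le C-c\,\frac{\sqrt\omega\,|x|\,\sigma}{(1+\sigma)^4}\le C-c\min\{|x|^a,\ \omega^2|x|^{4-3a}\}.$$
On bounded sets $\mathcal Lz$ is bounded uniformly in $\omega$, because $|u|\le C|q|$.

Since $a\le4/3$, the hypothesis of Lemma 4 holds with any prescribed $c_0$ once $\omega$ is large, with $K$ and $K'$ independent of $\omega$. Apply it with $\eta=n/2$. ∎

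### B.3 Completion of the proof

**Step 1: derivatives of the Langevin semigroup.** We use the polynomial mixing bound in Pardoux and Veretennikov (2001, Proposition 1). For a diffusion with constant nondegenerate noise and locally bounded drift $\mathbf b$ satisfying $x\cdot\mathbf b(x)\to-\infty$, it gives constants $C,N$ such that
$$\|\bar P_t(x,\cdot)-\pi\|_{\rm TV}\le C\langle x\rangle^N(1+t)^{-2},$$
where $\pi$ is the invariant law. This applies to (2).

Let $\|f\|_\infty\le1$ and $\mathrm{Lip}(f)\le1$, and set $U_t=\bar P_tf$. Given $(t,x)$, let $\ell=\frac12\min\{\sqrt t,\langle x\rangle^{-a}\}$. On the cylinder $[t-\ell^2,t]\times B(x,\ell)$, rescaled to unit size, the drift is bounded in $C^1$. The interior Schauder estimate (Friedman, 1964) gives
$$\ell|\nabla U_t(x)|+\ell^2\|\nabla^2U_t(x)\|\le C\operatorname{osc}U,$$
with the oscillation taken over the cylinder.

For $t\ge1$ this oscillation is at most $C\langle x\rangle^Nt^{-2}$. For $t\le1$ it is at most $C\langle x\rangle^a\sqrt t$, as one sees by stopping the diffusion when it has moved distance $2$. After increasing $N$,
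$$|\nabla U_t|\le C\langle x\rangle^N\min\{1,t^{-2}\},\qquad \|\nabla^2U_t\|\le C\langle x\rangle^N\min\{t^{-1/2},t^{-2}\}. \tag{15}$$

**Step 2: parts (i) and (iii).** Use the corrector of Lemma 1 with $\delta=1$, and let $Y_s=\Phi(s,x_\omega(s))$. Itô's formula for $U_{t-s}(Y_s)$ gives
$$\begin{aligned}
\mathbb Ef(Y_t)-U_t(Y_0)=\int_0^t\mathbb E\Big[&\big(\mathcal L\Phi+\alpha\nabla J(Y_s)\big)\cdot\nabla U_{t-s}(Y_s)\\
&+\big(\nabla\Phi\nabla\Phi^\top-I\big):\nabla^2U_{t-s}(Y_s)\Big]ds .
\end{aligned}$$
By (14) and Lemma 2, both coefficients in parentheses are $O(\omega^{-1/2}\langle x_\omega(s)\rangle^{2a})$. The time factors in (15) are integrable on $(0,\infty)$. Replacing $Y$ by $x_\omega$ at the two endpoints costs $O(\omega^{-1/2})$. Therefore
$$e_\omega(t)\le C\omega^{-1/2}\sup_{s\le t}\mathbb E\langle x_\omega(s)\rangle^{N+2a}.$$
Lemma 7 proves (i) and (iii).

**Step 3: part (ii).** Use Lemma 3 with $\varepsilon=1/4$, and put $R_\omega=\omega^{1/(2a-2)}$. Applying (8) where $|q|<2M$ and (9) elsewhere gives
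$$\mathcal Lz\ge\tfrac34\sum_ir_i^{-2}-\varrho B_0(\varrho),\qquad B_0(\varrho)=C\sqrt\omega\,(1+\varrho/R_\omega)^{-3(a-1)} .$$
Because $a>4/3$,
$$\int_0^\infty B_0\le C\sqrt\omega\,R_\omega=C\Lambda_\omega .$$
Also $\varrho B_0(\varrho)\le C\omega^2\varrho^{4-3a}\le\frac14\sum_ir_i^{-2}$ for $\varrho\ge C\omega^{2/(3a-4)}$.

Cut $B_0$ off continuously beyond this radius. Lemma 5 then applies with $c_0=\frac12\sum_ir_i^{-2}$ and with $R_*$ polynomial in $\omega$. Since $R_*^2\le e^{C\Lambda_\omega}$, part (ii) follows. ∎

## C Proof of Proposition 1

Let $\mathbf b_m(x)=\Delta t\sqrt\omega\,\beta(\omega m\Delta t,J(x))$, which is uniformly bounded. Put $y^{(m)}=x^{(m)}+\mathbf b_m(x^{(m)})$. Given $y^{(m)}=y$, the next increment of this chain is
$$Z=\xi+\mathbf b_{m+1}(y+\xi),\qquad \xi\sim\mathcal N(0,2\Delta t\,I).$$
All estimates below are uniform in $m$.

**Step 1: the mean increment is $o(1/|y|)$.** For large $|y|$ set
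$$p=\nabla J(y),\qquad e=p/|p|,\qquad \epsilon(\xi)=1-\partial_eJ(y+\xi)/|p|.$$
Assumption 1 gives $|\epsilon|+|\nabla\epsilon|\le C\langle\xi\rangle^N/|y|$ for some $N$. For $I(\psi)=\int e^{\mathrm iJ(y+\xi)}\psi(\xi)\,d\xi$, integration by parts gives
$$I(\psi)=\mathrm i|p|^{-1}I(\partial_e\psi)+I(\epsilon\psi). \tag{16}$$

If $\psi$ is a Schwartz function, applying (16) to $\epsilon\psi$ shows that
$$I(\epsilon\psi)=O(|p|^{-1}|y|^{-1}+|y|^{-2})=o(1/|y|).$$
Iterating (16) $l$ times therefore yields $I(\psi)=O(|p|^{-l})+o(1/|y|)$. Choose $l>1/(a-1)$ and let $\psi$ be the density of $\xi$. Then $|\mathbb EZ|=o(1/|y|)$.

In particular, $y\cdot\mathbb EZ$ and $\mathbb E|Z|^2$ are bounded. Hence $\mathbb E|y^{(n)}|^2\le Cn$ for $n\ge1$.

**Step 2: a subquadratic submartingale.** The function $g(y)=\langle y\rangle^{3/2}$ satisfies $\nabla^2g\succeq c\langle y\rangle^{-1/2}I$. Since $\mathbf b_m$ is bounded and $\xi$ is Gaussian, $\mathbb P(1\le|Z|\le C)\ge c$. Thus, for $|y|$ beyond some $R_0$,
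$$\mathbb Eg(y+Z)-g(y)\ge c|y|^{-1/2}-C|y|^{1/2}|\mathbb EZ|\ge0 .$$

Fix $R'\ge R_0$ and put $g_1=(g-\langle R'\rangle^{3/2})_+$. Its expected increment is nonnegative for $|y|\ge R'$. For $|y|<R'$ we have $g_1(y)=0$, and the Gaussian tail makes its expected increment at least some $c_{R'}>0$. Summing over the steps gives
$$c_{R'}\sum_{m<n}\mathbb P\big(|y^{(m)}|<R'\big)\le\mathbb Eg_1(y^{(n)})\le Cn^{3/4}.$$
The difference $y^{(m)}-x^{(m)}$ is bounded, so a large enough $R'$ proves the proposition. ∎
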